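\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fh}{\mathfrak h}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
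\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{On the number of realization functions of critical points\\
for deep artificial neural networks with ReLU activation\\
and generic smooth target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many different functions are realized by the critical points of the risk
of an artificial neural network (ANN). We consider fully connected ANNs with rectified
linear unit (ReLU) activation, scalar output, and the squared $L^2$-error on a cube.
Ibragimov, Jentzen, Kr\"oger, and Riekert showed that there can be uncountably many for
Lipschitz continuous targets, and that there are finitely many for one input, one hidden
neuron, and a continuous piecewise polynomial target.

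Our first main result proves finiteness for every input dimension, depth, and width,
for generic smooth targets, and bounds the number. If a $C^\infty$-target is perturbed
by an explicit random power series of arbitrarily small amplitude $\sigma\in(0,1]$,
then the number is almost surely finite and has finite moments of all orders. If the
target is analytic, the expected number for an ANN with $\fd$ parameters is at most
$(\fd+\ln(1/\sigma))^{C\fd}$, where $C$ depends on the target, the cube, and the depth,
but not on the widths. No bound on the parameters is assumed.

Our second main result shows that the piecewise polynomial hypothesis cannot replace
genericity. There is a continuous piecewise affine target for which shallow ANNs of
every width at least two have uncountably many realization functions of non-global
local minima.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

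Convergence theorems for gradient flows (GFs) in the training of artificial neural
networks (ANNs) typically conclude that a bounded trajectory approaches critical points
of the risk. How much this says about the outcome of training depends on how many
critical points there are. For the rectified linear unit (ReLU) activation, rescalings
and inactive neurons produce continua of parameters which represent one and the same
function. The meaningful quantity is therefore the number of \emph{realization
functions} of critical points.

Ibragimov et al.~\cite{IJKR} proved two results on this number for ANNs with one hidden
layer. For a suitable Lipschitz continuous target and every width at least two, there
are uncountably many realization functions of non-global local minimum points
\cite[Theorem~1.1]{IJKR}. For one input, one hidden neuron, and a continuous piecewise
polynomial target, there are finitely many realization functions of critical points
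\cite[Theorem~1.2]{IJKR}. These results leave open which behavior is typical for ANNs of
realistic size, how large the number is when it is finite, and whether the second result
extends to more neurons. This article addresses all three questions.

Complete descriptions of the critical points are available for very special targets; see
Cheridito et al.~\cite{CJR} for shallow ReLU ANNs and Ibragimov et al.~\cite{IMS} for the
cubic activation, both with affine targets. Examples with exponentially many local minima
are given by Auer et al.~\cite{AHW} and Huang et al.~\cite{HPWL}. For piecewise polynomial
or definable data, tame geometry yields {\L}ojasiewicz inequalities and controls the
critical \emph{values}; see Eberle et al.~\cite{EJRW}, Jentzen \& Riekert~\cite{JR}, and
Kranz et al.~\cite{KGDJ}. This does not limit the number of realization functions on one
critical level.

The closest generic result known to us is due to Benning \& Dereich~\cite{BD}. For shallow
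ANNs with analytic activation and suitable Gaussian targets, they show that the risk is
almost surely a Morse function on the set of efficient parameters. Critical points are
then isolated in that set, but may still accumulate at its boundary or escape to infinity.
For semialgebraic models in a finite-dimensional space, generic finiteness is well known;
see Draisma et al.~\cite{DHOST}, Drusvyatskiy et al.~\cite{DIL}, and, for linear networks,
Trager et al.~\cite{TKB}. Generic properties of rational $L^2$-approximation were studied
by Baratchart~\cite{Bar}. In our problem the realization functions span an
infinite-dimensional space, their kinks can merge, and the risk for a smooth target need
not be semialgebraic.

We now fix the notation for our results. Let $d\in\N$, $L\in\N\cap[2,\infty)$, $a<b$, and
$\Omega=[a,b]^d$. An architecture of depth $L$ is a tuple $(\ell_0,\dots,\ell_L)\in\N^{L+1}$
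with $\ell_0=d$ and $\ell_L=1$. It has $\fd=\sum_{l=1}^L\ell_l(\ell_{l-1}+1)$ parameters,
namely the coefficients $\theta\in\R^\fd$ of affine maps
$W_l^\theta\colon\R^{\ell_{l-1}}\to\R^{\ell_l}$. With $\varrho$ the componentwise ReLU, the
realization function and the risk for a target $f\in C(\Omega)$ are
\[
\cN^\theta=W_L^\theta\circ\varrho\circ\dots\circ\varrho\circ W_1^\theta\big|_\Omega,
\qquad \cR_f(\theta)=\int_\Omega|\cN^\theta(x)-f(x)|^2\dd x .
\]
Let $\cG_f$ be the generalized gradient obtained by backpropagation with $\varrho'(0)=0$;
see \eqref{eq:G}. For $L=2$ it is the generalized gradient of \cite{IJKR}. We call $\theta$
a \emph{critical point} if $\cG_f(\theta)=0$ or if $0$ lies in the Clarke subdifferential
of $\cR_f$ at $\theta$. This includes all local minimum points. Put
\[
\cC(f)=\{\cN^\theta\colon\theta\in\R^\fd\text{ is a critical point of }\cR_f\}.
\]
Let $\cP_D$ be the space of polynomials on $\R^d$ of degree at most $D$, and let
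$\|g\|_{C^k}=\max_{|\gamma|\le k}\sup_\Omega|\partial^\gamma g|$. For $f\in C^k(\Omega)$ put
\begin{equation}\label{eq:n}
E_{D,k}(f)=\min_{q\in\cP_D}\|f-q\|_{C^k},\qquad
\fn_k(f)=\inf_{\eps>0}\ \sup_{\|g\|_{C^k}<\eps}\#\cC(f+g).
\end{equation}
Thus $\fn_k(f)\in\N_0\cup\{\infty\}$ bounds the number of realization functions of critical
points for $f$ and for all nearby targets. The function $\fn_k$ is upper semicontinuous,
hence measurable. Finally, let $\xi_\alpha$, $\alpha\in\N_0^d$, be independent and uniformly
distributed on $[-1,1]$, and let
\[
Z(x)=\sum_{\alpha\in\N_0^d}\xi_\alpha\frac{x^\alpha}{\alpha!}.
\]

\begin{theorem}\label{thm:finite}
There is $c\in\N$, depending only on $d,L,a,b$, such that the following statements hold for
every architecture of depth $L$, with $k=\fd^c$.
\begin{enumerate}
\item\label{it:open} The set $\{f\in C^k(\Omega)\colon\fn_k(f)<\infty\}$ is open and dense
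in $C^k(\Omega)$.
\item\label{it:tail} For all $f\in C^k(\Omega)$, $\sigma\in(0,1]$, $D\in\N$,
\begin{equation}\label{eq:tail}
\P\bigl(\fn_k(f+\sigma Z)>(\fd D)^{c\fd}\bigr)\le(2D)^k\bigl(\sigma^{-1}E_{D,k}(f)+2^{-D}\bigr).
\end{equation}
\item\label{it:smooth} For all $f\in C^\infty(\Omega)$ and $r,\eta\in(0,\infty)$,
\[
\sup_{\sigma\in(0,1]}\sigma^\eta\,\E\bigl[\fn_k(f+\sigma Z)^r\bigr]<\infty .
\]
\item\label{it:analytic} If $f$ is real analytic on a neighborhood of $\Omega$, then there is
$C$, depending only on $f,d,L,a,b$, such that for all $\sigma\in(0,1]$,
\[
\E\bigl[\fn_k(f+\sigma Z)\bigr]\le\bigl(\fd+\ln(1/\sigma)\bigr)^{C\fd}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:finite} follows from Lemma~\ref{lem:tangent} and
Proposition~\ref{prop:random} below. The perturbation $Z$ does not depend on the
architecture. Hence, for every smooth $f$ and every $\sigma\in(0,1]$, almost surely
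$\cC(f+\sigma Z)$ is finite for all architectures at once. For a fixed analytic target and
a fixed depth, the expected number is $\exp(O(\fd\ln\fd))$ even for $\sigma=e^{-\fd}$.
Proposition~\ref{prop:lower} shows that, for $d=1$ and $L=2$, the threshold $(\fd D)^{c\fd}$
in \eqref{eq:tail} is optimal up to the constant in the exponent. The required smoothness
$k$ grows with the architecture, and we make no claim about generic Lipschitz continuous
targets.

Our second result concerns shallow ANNs and targets which are not perturbed.

\begin{theorem}\label{thm:infinite}
Let $L=2$ and write $\fh=\ell_1$ for the width.
\begin{enumerate}
\item For every $\delta>0$ there is a continuous piecewise affine $g\colon[a,b]\to\R$ such
that, for the target $f(x)=g(x_1)$ and every $\fh\ge2$, the local minimum points $\theta$ of
$\cR_f$ with $\cR_f(\theta)>\delta+\inf\cR_f$ have uncountably many realization functions.
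\item If $d\ge2$, there is a polynomial $f$ such that, for every $\fh\ge1$, the local
minimum points of $\cR_f$ have uncountably many realization functions.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:infinite} is proved in Section~\ref{sec:infinite}. Its first item
strengthens \cite[Theorem~1.1]{IJKR}, since the target is now itself a shallow ReLU ANN.
Together with \cite[Theorem~1.2]{IJKR}, the theorem shows that, for shallow ANNs, finiteness
for all continuous piecewise polynomial targets holds exactly when $d=\fh=1$.

The proof of Theorem~\ref{thm:finite} follows Yomdin's strategy of approximating smooth data
by polynomials while tracking algebraic complexity; see \cite{YC}. The obstacle is that the
parameter space is not compact and critical points degenerate as kinks merge, so that a
small change of the target might create many new ones. We avoid all estimates of Hessians by
a two-point argument. At any \emph{two} parameter vectors, a small smooth change of the
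target has exactly the same effect on $\cG_f$ as one small polynomial of fixed degree.
Moreover, the targets for which a given parameter vector is stationary form a convex set.
These two facts give an injection of the critical realization functions of a smooth target
into the stationary realization functions of a nearby polynomial target.

The article is structured as follows. Section~\ref{sec:algebra} introduces stationary
points, which include the critical points, and describes them by polynomial equations.
Section~\ref{sec:interpolation} provides the required interpolation estimate.
Section~\ref{sec:finite} proves Theorem~\ref{thm:finite}, the lower bound, and a consequence
for GFs. Section~\ref{sec:infinite}, which can be read independently, proves
Theorem~\ref{thm:infinite}.

\section{Stationary points and their algebraic description}\label{sec:algebra}

In Lemma~\ref{lem:tangent} we show that every critical point satisfies a condition which is
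affine in the target. In Proposition~\ref{prop:partition} we split the parameter space into
pieces on which this condition is algebraic for polynomial targets. Lemma~\ref{lem:tangent}
is in the spirit of the selection calculus of Bolte \& Pauwels~\cite{BP}. Partitioning the
parameter space layer by layer is familiar from bounds on the VC dimension; see Bartlett et
al.~\cite{BMM}.

\subsection{Deep ANNs and activation patterns}

\begin{setting}\label{setting}
Fix an architecture and use the notation of Section~\ref{sec:intro}. Write $u\cdot v$ for the
Euclidean scalar product, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar
product and norm of $L^2(\Omega)$. For a hidden neuron $i$, let $z_i(\theta,x)$ be its input,
before the ReLU is applied. A \emph{pattern} $\pi$ assigns a number $\pi_i\in\{0,1\}$ to each
hidden neuron. Let $\pi(\theta,x)$ be the pattern with $\pi_i=1$ exactly when
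$z_i(\theta,x)>0$.

For a pattern $\pi$, replace the ReLU at each hidden neuron $i$ by multiplication with
$\pi_i$. Denote the resulting inputs by $z_i^\pi(\theta,x)$ and the resulting output by
$N^\pi(\theta,x)$. These functions are affine in $x$, and their coefficients are polynomials
in $\theta$ of degree at most $L$. Put
\begin{equation}\label{eq:G}
\cD(\theta,x)=(\nabla_\theta N^\pi)(\theta,x)\big|_{\pi=\pi(\theta,x)},\qquad
\cG_f(\theta)=2\int_\Omega(\cN^\theta(x)-f(x))\,\cD(\theta,x)\dd x .
\end{equation}
\end{setting}

Setting~\ref{setting} is assumed in Sections~\ref{sec:algebra}--\ref{sec:finite}. There, $c$
denotes natural numbers which depend only on $d,L,a,b$ and may increase from one occurrence
to the next. Since $\fd\ge4$, constant factors can be absorbed into powers of $\fd$. Note that
$\cD$ is bounded for bounded $\theta$ and that $\cR_f$ is locally Lipschitz continuous.

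\subsection{Stationary points}

\begin{definition}[Stationary points]\label{def:stationary}
For $\theta\in\R^\fd$ consider all pairs $(\pi,i)$ such that $\pi(\theta,x)=\pi$ on a subset
of $\Omega$ of positive measure and $z_i^\pi(\theta,\cdot)$ vanishes identically. Let
$\cH(\theta)$ be the set of the coefficients of these $z_i^\pi$, regarded as polynomials on
$\R^\fd$. They all vanish at $\theta$. For $f\in C(\Omega)$ put
\begin{align*}
T_\theta&=\{v\in\R^\fd\colon\nabla h(\theta)\cdot v=0\text{ for all }h\in\cH(\theta)\},\\
\cS(f)&=\{\theta\in\R^\fd\colon\cG_f(\theta)\cdot v=0\text{ for all }v\in T_\theta\},
\qquad\cV(f)=\{\cN^\theta\colon\theta\in\cS(f)\}.
\end{align*}
We call the elements of $\cS(f)$ stationary points.
\end{definition}

The space $T_\theta$ does not depend on $f$. Hence $\{f\colon\theta\in\cS(f)\}$ is an affine
subspace of $C(\Omega)$.

\begin{lemma}[Derivatives in the directions of $T_\theta$]\label{lem:tangent}
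Let $f\in C(\Omega)$, $\theta\in\R^\fd$, $v\in T_\theta$. Then
\begin{enumerate}
\item the function $\vartheta\mapsto\cG_f(\vartheta)\cdot v$ is continuous at $\theta$,
\item every curve $\gamma$ with $\gamma(0)=\theta$ and $\gamma'(0)=v$ satisfies
$(\cR_f\circ\gamma)'(0)=\cG_f(\theta)\cdot v$, and
\item every critical point is stationary, so that $\cC(f)\subseteq\cV(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For almost every $x\in\Omega$, the pattern $\pi=\pi(\theta,x)$ occurs on a set of positive
measure, and $z_i^\pi(\theta,x)=0$ holds only if $z_i^\pi(\theta,\cdot)$ vanishes identically.
Fix such an $x$. Call a pattern $\pi'$ compatible if $\pi_i'=\pi_i$ whenever
$z_i(\theta,x)\ne0$. At a neuron where $\pi'$ and $\pi$ may differ, both $z_i^\pi$ and its
derivative in the direction $v$ vanish at $(\theta,x)$. By induction over the layers,
$z_i^{\pi'}$ and $z_i^\pi$ therefore have the same value and the same derivative in the
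direction $v$ at $(\theta,x)$, for every $i$. The same then holds for $N^{\pi'}$ and $N^\pi$.
For $\vartheta$ near $\theta$ the pattern $\pi(\vartheta,x)$ is compatible. Hence
$\cD(\vartheta,x)\cdot v\to\cD(\theta,x)\cdot v$ as $\vartheta\to\theta$. Dominated
convergence gives (i).

For arbitrary $\vartheta$ and $x$, the pattern $\pi(\vartheta+sv,x)$ changes at only finitely
many $s\in\R$. The fundamental theorem of calculus and Fubini's theorem thus give
$\cR_f(\vartheta+tv)-\cR_f(\vartheta)=\int_0^t\cG_f(\vartheta+sv)\cdot v\dd s$. By (i),
\begin{equation}\label{eq:strict}
\lim_{\vartheta\to\theta,\ t\to0}\frac{\cR_f(\vartheta+tv)-\cR_f(\vartheta)}{t}
=\cG_f(\theta)\cdot v .
\end{equation}
This and local Lipschitz continuity prove (ii). If $0$ lies in the Clarke subdifferential at
$\theta$, then by definition the upper limit of the quotient in \eqref{eq:strict}, for
$\vartheta\to\theta$ and $t\downarrow0$, is nonnegative in every direction. Applying this to
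$\pm v$ gives $\cG_f(\theta)\cdot v=0$. Zeros of $\cG_f$ are clearly stationary. This proves
(iii).
\end{proof}

\subsection{Tools from real algebraic geometry}

A set is \emph{described by} a finite family of polynomials if membership in it depends only
on their signs in $\{-1,0,1\}$. Such sets are called semialgebraic. We use three known facts.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Let $W\subseteq\R^m$ be the zero set of a possibly zero polynomial of degree at
most $e\in\N$, and let $\dim W\le m'$. The signs of $s$ polynomials of degree at most $e$
partition $W$ into sets which have, in total, at most $(4s+1)^{m'}(2e)^m$ connected
components. This is a weakened form of the main theorem of \cite{BPR05}.
\item\label{A2} There is an absolute constant $C_0$ with the following property. If a subset
of $\R^m$ is described by $s\in\N$ polynomials of degree at most $e\in\N$, then each of its
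coordinate projections is described by polynomials whose degrees sum to at most
$(2se)^{C_0m^2}$. See \cite[Theorem~14.16]{BPR06}.
\item\label{A3} A semialgebraic family of nonempty sets has a semialgebraic selection. A
semialgebraic map on a nonempty open set is $C^1$ on some nonempty open subset. See
\cite[Chapters~6 and~7]{vdD}.
\end{enumerate}
If a set with empty interior is described by nonzero polynomials, then their product vanishes
on it. Indeed, membership is locally constant wherever none of them vanishes.

\subsection{A partition of the ANN parameter space}

\begin{proposition}\label{prop:partition}
There are $n\in\N$ with $n\le\fd^c$ and a partition $\cA$ of $\R^\fd$ into at most
$\fd^{c\fd}$ sets with the following properties. Each $A\in\cA$ is obtained by prescribing
the signs of at most $\fd^c$ polynomials of degree at most $\fd^c$, and
\begin{enumerate}
\item $\cH(\theta)$ is the same set $\cH_A$ for all $\theta\in A$, and $\#\cH_A\le\fd^c$;
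\item for every $\theta\in A$, the cube $\Omega$ is a union of at most $n$ simplices of
dimension $d$ with disjoint interiors, and $\pi(\theta,\cdot)$ is constant on each interior;
\item for $D\in\N$ and $f\in\cP_D$, the functions $\cG_f(\theta)$ and
$\langle\cN^\theta,f\rangle$ are given on $A$ by quotients of polynomials in $\theta$ of degree
at most $\fd^cD$. The numerators are affine in $f$. The denominators depend only on $A$ and
$D$ and have no zero in $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\cF_0$ consist of the $2d$ functions $x_j-a$ and $b-x_j$. Consider a family
$\cF\supseteq\cF_0$ of at most $\fd^c$ affine functions of $x$ whose coefficients are
polynomials in $\theta$ of degree at most $L$. For fixed $\theta$, the signs of its members
partition $\Omega$ into relatively open convex polytopes, called faces. We call the
$d$-dimensional faces chambers. There are at most $(\#\cF+1)^d$ chambers.

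Prescribe the signs of all minors of the $\#\cF\times(d+1)$ coefficient matrix of $\cF$. There
are at most $\fd^c$ minors, each of degree at most $L(d+1)$. By \ref{A1}, at most $\fd^{c\fd}$
prescriptions occur. Each prescription determines which members of $\cF$ vanish identically and
which $d$-tuples have exactly one common zero. By Cramer's rule this zero is a rational function
of $\theta$ of degree at most $c$, and the value of any member of $\cF$ at it is, up to a known
sign, a quotient of two minors. So the prescription determines the vertices in $\Omega$ and
their sign vectors. The closure of a face is the convex hull of its vertices. Consequently, the
sign vectors of faces are exactly those of the averages of nonempty sets of vertices on which no
member of $\cF$ takes opposite signs. The prescription therefore determines all faces, their
vertices, and their incidences.

We apply this layer by layer. Let $\cF_1$ consist of $\cF_0$ and the inputs of the first hidden
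layer, and prescribe the signs of its minors. Suppose that $l<L-1$, that $\cF_l$ and its
prescription have been chosen, and that they fix the pattern of the first $l$ hidden layers on
each chamber. On a chamber, the inputs of layer $l+1$ are then certain functions $z_i^\pi$. Add
all of these to $\cF_l$ to obtain $\cF_{l+1}$, and prescribe the signs of its minors. We have
$\#\cF_{l+1}\le\#\cF_l+\fd(\#\cF_l+1)^d\le\fd^c$. After $L-1$ steps there are at most
$\fd^{c\fd}$ sets of parameters. On each of them, the patterns of the chambers and the
identically vanishing inputs are fixed. Since the chambers cover $\Omega$ up to a null set,
this gives (i).

Take the barycentric subdivision of each closed chamber, using the average of the vertices of
each face. This produces at most $\fd^c$ simplices and gives (ii). Their vertices are rational
functions of $\theta$ with a common denominator $w(\theta)\ne0$, and all degrees are at most
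$\fd^c$. Prescribe in addition the orientations of these simplices. By \ref{A1} the resulting
partition $\cA$ still has at most $\fd^{c\fd}$ members.

On $A\in\cA$, the integrals in (iii) are sums of integrals over these simplices. In barycentric
coordinates, each summand is a polynomial of degree at most $2L$ in $\theta$ and at most
$D+d+2$ in the vertices, and it is affine in $f$. Using the denominator $w^{D+d+2}$ proves (iii).
\end{proof}

We record two consequences. First, the members of $\cH_A$ vanish on $A$, so velocities of curves
in $A$ lie in the spaces $T_\theta$. By Lemma~\ref{lem:tangent}(ii),
\begin{equation}\label{eq:envelope}
(\cR_f\circ\gamma)'(0)=0\quad\text{for every $C^1$-curve $\gamma$ in $A$ with }\gamma(0)\in\cS(f).
\end{equation}
Second, $T_\theta^\perp$ is the range of the matrix
$\sum_{h\in\cH_A}\nabla h(\theta)\nabla h(\theta)^\top$. So $\theta\in A$ belongs to $\cS(f)$ if
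and only if there is $\lambda\in\R^\fd$ with
\begin{equation}\label{eq:lagrange}
\cG_f(\theta)=\sum_{h\in\cH_A}(\nabla h(\theta)\cdot\lambda)\,\nabla h(\theta).
\end{equation}

\section{Polynomial interpolation of integrals over simplices}\label{sec:interpolation}

In this section we replace a smooth function by a polynomial without changing its affine moments
on a given collection of simplices. What matters is that the estimate in
Lemma~\ref{lem:interpolation} does not deteriorate when simplices become thin or approach each
other. The operator is the known mean value variant of Kergin interpolation; see \cite{Ker,Goo}.
The reduction to ridge functions goes back to \cite{CMS}. We include a proof because we need the
dependence of the constant on the degree.

With $n$ from Proposition~\ref{prop:partition}, we fix
\[
K=4(d+1)n\le\fd^c,\qquad m=\dim\cP_K\le\fd^c,\qquad\rho=\max\{|a|,|b|\}.
\]
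We identify $p=\sum_{|\alpha|\le K}p_\alpha x^\alpha/\alpha!$ with $(p_\alpha)\in\R^m$ and write
$|p|=\max_\alpha|p_\alpha|$.

\begin{lemma}[Uniform interpolation]\label{lem:interpolation}
There is $\Lambda\in[1,(cK)^K]$ with the following property. For every $g\in C^K(\Omega)$ and
every collection of at most $2n$ simplices of dimension $d$ in $\Omega$, there is $p\in\cP_K$
with $|p|\le\Lambda\|g\|_{C^K}$ such that $\int_S(g-p)\,\ell\dd x=0$ for all simplices $S$ in the
collection and all affine functions $\ell$.
\end{lemma}

\begin{proof}
Let $\Delta_i=\{\lambda\in[0,1]^{i+1}\colon\sum_{l=0}^i\lambda_l=1\}$, with the measure
$\mathrm d\lambda=\mathrm d\lambda_1\cdots\mathrm d\lambda_i$. We use the Hermite--Genocchi
formula for divided differences, and its derivative with respect to a node:
\begin{equation}\label{eq:HG}
\begin{split}
\Phi[t_0,\dots,t_i]&=\int_{\Delta_i}\Phi^{(i)}\Bigl(\sum_l\lambda_lt_l\Bigr)\dd\lambda,\\
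\Phi[t_0,\dots,t_d,t_j]&=\int_{\Delta_d}\lambda_j\,\Phi^{(d+1)}\Bigl(\sum_l\lambda_lt_l\Bigr)\dd\lambda .
\end{split}
\end{equation}
For each simplex list each of its vertices twice, and add arbitrary points of $\Omega$ to obtain
a list $u_0,\dots,u_{K-1}$. With $r=d+1$ define
\[
(Ig)(x)=r!\sum_{i=r}^{K-1}\ \sum_{\substack{J\subseteq\{0,\dots,i-1\}\\ \#J=i-r}}\
\int_{\Delta_i}g^{(i-r)}\Bigl(\sum_{l=0}^i\lambda_lu_l\Bigr)\bigl[(x-u_l)_{l\in J}\bigr]\dd\lambda,
\]
where $g^{(j)}$ is the $j$-th derivative, viewed as a symmetric $j$-linear form. Then
$Ig\in\cP_K$. There are at most $2^K$ integrals, and each has monomial coefficients bounded by
$(d(1+\rho))^K\|g\|_{C^K}$. Since $\alpha!\le K^K$ for $|\alpha|\le K$, we obtain
$|Ig|\le(cK)^K\|g\|_{C^K}$.

It remains to check the moment identities for $p=Ig$. They are linear and continuous in $g$.
Polynomials are dense in $C^K(\Omega)$ and are spanned by ridge polynomials. We may thus assume
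that $g(x)=\Phi^{(r)}(\omega\cdot x)$ with $\omega\in\R^d$ and a univariate polynomial $\Phi$.
Put $t_l=\omega\cdot u_l$ and let
\[
H(t)=\sum_{i=0}^{K-1}\Phi[t_0,\dots,t_i]\prod_{l<i}(t-t_l)
\]
be the Hermite interpolant of $\Phi$. Differentiating $r$ times and using \eqref{eq:HG} shows that
$(Ig)(x)=H^{(r)}(\omega\cdot x)$. Let $S$ be one of the simplices, with vertices $w_0,\dots,w_d$
and barycentric coordinates $\lambda_0,\dots,\lambda_d$. By \eqref{eq:HG},
\[
\int_S(g-Ig)\,\lambda_j\dd x
=d!\operatorname{vol}(S)\,(\Phi-H)[\omega\cdot w_0,\dots,\omega\cdot w_d,\omega\cdot w_j].
\]
This vanishes, because the nodes form a sublist of $t_0,\dots,t_{K-1}$, counted with
multiplicity. The $\lambda_j$ span the affine functions.
\end{proof}

\begin{corollary}[Two-point replacement]\label{cor:two}
Let $\theta,\vartheta\in\R^\fd$.
\begin{enumerate}
\item For every $g\in C^K(\Omega)$ there is $p\in\cP_K$ with $|p|\le\Lambda\|g\|_{C^K}$ such that
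$\cG_{f+g}$ and $\cG_{f+p}$ agree at $\theta$ and at $\vartheta$, for all $f\in C(\Omega)$.
\item If $\langle\cN^\theta-\cN^\vartheta,p\rangle=0$ for all $p\in\cP_K$, then
$\cN^\theta=\cN^\vartheta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:interpolation} to the simplices which Proposition~\ref{prop:partition}(ii)
assigns to $\theta$ and to $\vartheta$. The functions $\cD(\theta,\cdot)$ and $\cN^\theta$ are
affine on the interior of each simplex of $\theta$, and likewise for $\vartheta$. This gives (i).
Under the hypothesis of (ii), it gives $\langle\cN^\theta-\cN^\vartheta,g\rangle=0$ for all
$g\in C^K(\Omega)$, and hence $\cN^\theta=\cN^\vartheta$.
\end{proof}

\section{On finitely many realization functions of critical points}\label{sec:finite}

We first treat polynomial targets in Lemmas~\ref{lem:count} and~\ref{lem:thin}. The qualitative
statement in Lemma~\ref{lem:thin} is of the kind known from \cite{DHOST,DIL}. The central step is
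Proposition~\ref{prop:transfer}, which transfers the count to smooth targets. We deduce the
probabilistic estimates in Proposition~\ref{prop:random}.

\subsection{Polynomial target functions}

\begin{lemma}\label{lem:count}
Let $D\in\N$ and $f\in\cP_D$. If $\cV(f)$ is finite, then $\#\cV(f)\le(\fd D)^{c\fd}$.
\end{lemma}

\begin{proof}
For $A\in\cA$, the set of $(\theta,\lambda)\in A\times\R^\fd$ satisfying \eqref{eq:lagrange} is
described by at most $\fd^c$ polynomials of degree at most $\fd^cD$ in $2\fd$ variables. By
\ref{A1} it has at most $(\fd D)^{c\fd}$ connected components. Projecting and summing over $A$
gives a bound of the same form for the number of components of $\cS(f)$. The continuous map
$\theta\mapsto\cN^\theta$ has finite range on $\cS(f)$, so it is constant on each component.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $q$ be a polynomial. For $u\in\cP_K$ put
\begin{align*}
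X_u&=\{(p,\langle v,u\rangle)\colon p\in\cP_K,\ v\in\cV(q+p)\}\subseteq\cP_K\times\R,\\
Y_u&=\{p\in\cP_K\colon v\mapsto\langle v,u\rangle\text{ is not injective on }\cV(q+p)\}.
\end{align*}
Then every $X_u$ has empty interior, and there is $u\in\cP_K$ for which $Y_u$ is a null set.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:partition}, \eqref{eq:lagrange}, Corollary~\ref{cor:two}(ii), and
\ref{A2}, both sets are semialgebraic, also jointly in $u$.

Suppose that $X_u$ has an interior point. By \ref{A3} there are $A\in\cA$, a nonempty open box
$O\subseteq\cP_K\times\R$, and a $C^1$-map $\theta\colon O\to A$ with
\[
\theta(p,t)\in\cS(q+p),\qquad\langle\cN^{\theta(p,t)},u\rangle=t .
\]
Put $\Psi(p,t)=\cR_{q+p}(\theta(p,t))-\|q+p\|^2$. By \eqref{eq:envelope}, $\Psi$ does not depend
on $t$. On the other hand,
\[
\Psi(p+su,t)=\cR_{q+p}(\theta(p+su,t))-\|q+p\|^2-2st .
\]
By \eqref{eq:envelope} again, the derivative of this expression at $s=0$ is $-2t$, which does
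depend on $t$. This contradiction proves the first claim.

It follows that $X_u$ lies in the zero set of a nonzero polynomial. Its fiber over $p$ is
therefore finite for almost every $p$. Letting $u$ run through a basis of $\cP_K$ and using
Corollary~\ref{cor:two}(ii), we see that $\cV(q+p)$ is finite for almost every $p$. For each such
$p$, Corollary~\ref{cor:two}(ii) shows that $p\notin Y_u$ for almost every $u$. Fubini's theorem
proves the second claim.
\end{proof}

\subsection{From polynomial to smooth target functions}

\begin{proposition}[Transfer of the count]\label{prop:transfer}
Let $D\in\N$ and $q\in\cP_D$. There is a nonzero polynomial $Q\colon\cP_K\to\R$ of degree at most
$(2D)^{\fd^c}$ with the following property. Suppose that $p\in\cP_K$, that $\eps>0$, and that $Q$
has no zero in $B=\{p'\in\cP_K\colon|p'-p|\le\eps\}$. Then all $g\in C^K(\Omega)$ with
$\Lambda\|g\|_{C^K}\le\eps$ satisfy
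\[
\#\cV(q+p+g)\le\#\cV(q+p)\le(\fd D)^{c\fd}.
\]
\end{proposition}

\begin{proof}
Choose $u$ as in Lemma~\ref{lem:thin} and write $X=X_u$, $Y=Y_u$.

\emph{Step 1: construction of $Q$.}
The set $X$ is the union over $A\in\cA$ of the projections of the sets of all
$(p,t,\theta,\lambda)$ for which $\theta\in A$, equation \eqref{eq:lagrange} holds with $f=q+p$,
and $\langle\cN^\theta,u\rangle=t$. Similarly, $Y$ is a union of projections indexed by $\cA^2$.
Here one uses two stationary points $\theta,\vartheta$, the equation
$\langle\cN^\theta-\cN^\vartheta,u\rangle=0$, and the condition that
$\langle\cN^\theta-\cN^\vartheta,x^\alpha\rangle\ne0$ for some $|\alpha|\le K$. Each of the sets
being projected is described by at most $\fd^c$ polynomials of degree at most $\fd^cD$ in at most
$\fd^c$ variables. By \ref{A2}, the sets $X$ and $Y$ are described by nonzero polynomials whose
degrees sum to at most $(2D)^{\fd^c}$.

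Let $Q_1(p)$ be the product of the polynomials describing $Y$. Let $F(p,t)$ be the product of the
distinct irreducible real factors of $t$ and of the polynomials describing $X$. Since $X$ and $Y$
have empty interior, $Q_1$ vanishes on $Y$ and $F$ vanishes on $X$. The polynomial $F$ is
squarefree and has positive degree in $t$. Its resultant $Q_2(p)$ with $\partial_tF$, taken with
respect to $t$, is therefore a nonzero polynomial of degree at most $2(\deg F)^2$. Wherever
$Q_2(p)\ne0$, the leading coefficient of $F(p,\cdot)$ does not vanish and all roots are simple.
We set $Q=Q_1Q_2$.

\emph{Step 2: the structure of $X$ over $B$.}
Since $B$ is connected and $Q_2$ has no zero in $B$, the zero set of $F$ in $B\times\R$ consists
of finitely many disjoint graphs of continuous functions on $B$. At each of their points exactly
one irreducible factor of $F$ vanishes, because the roots are simple. By connectedness, the same
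factor vanishes along a whole graph, and all other factors have constant sign there. Each graph
is therefore contained in $X$ or disjoint from $X$.

Thus $X\cap(B\times\R)$ is the union of the graphs of continuous functions $t_1<\dots<t_s$. As
$p\notin Y$, we have $s=\#\cV(q+p)$. The degree of $q+p$ is at most $KD$, so
Lemma~\ref{lem:count} gives $s\le(\fd D)^{c\fd}$.

\emph{Step 3: the two-point argument.}
For $\theta\in\cS(q+p+g)$ put
\[
B_\theta=\{p'\in B\colon\theta\in\cS(q+p')\}.
\]
This set is convex, because stationarity is an affine condition on the target. By
Corollary~\ref{cor:two}(i) and the bound on $g$,
\begin{equation}\label{eq:meet}
B_\theta\cap B_\vartheta\ne\emptyset\qquad\text{for all }\theta,\vartheta\in\cS(q+p+g).
\end{equation}
The set $B_\theta\times\{\langle\cN^\theta,u\rangle\}$ is thus a nonempty connected subset of
$X\cap(B\times\R)$. It lies in a single graph, so there is $j(\theta)\in\{1,\dots,s\}$ with
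\[
t_{j(\theta)}(p')=\langle\cN^\theta,u\rangle\qquad\text{for all }p'\in B_\theta .
\]
Suppose that $j(\theta)=j(\vartheta)$, and take $p'\in B_\theta\cap B_\vartheta$ by
\eqref{eq:meet}. Then $\cN^\theta$ and $\cN^\vartheta$ both belong to $\cV(q+p')$ and have the
same scalar product with $u$. Since $p'\notin Y$, they are equal. Hence $\#\cV(q+p+g)\le s$.
\end{proof}

\subsection{Random perturbations of the target function}

The next lemma is a crude version of standard estimates for tubes around algebraic sets; cf.\
\cite{YC}.

\begin{lemma}\label{lem:tube}
Let $Q$ be a nonzero polynomial on $\R^m$ of degree at most $e\in\N$, let $\xi$ be uniformly
distributed on $[-1,1]^m$, and let $\eps>0$. The probability that $Q$ has a zero $p$ with
$|p-\xi|\le\eps$ is at most $(100me)^m\eps$.
\end{lemma}

\begin{proof}
We may assume $\eps\le1$, so that only zeros in $[-2,2]^m$ matter. Apply \ref{A1} to $W=\{Q=0\}$,
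with $m'=m-1$, and to the at most $7m/\eps$ polynomials $p_\alpha-j\eps$, where $j\in\mathbb Z$
and $|j\eps|\le3$. This shows that $W\cap[-2,2]^m$ is covered by at most $(29m/\eps)^{m-1}(2e)^m$
cubes of side length $\eps$. The $\eps$-neighborhood of each cube has probability at most
$(3\eps/2)^m$.
\end{proof}

\begin{proposition}\label{prop:random}
The assertions of Theorem~\ref{thm:finite} hold when $\cC$ is replaced by $\cV$ in \eqref{eq:n}.
\end{proposition}

\begin{proof}
In this proof $\fn_k$ is defined with $\cV$. We begin with \ref{it:tail}. Let $k\ge K$ be
arbitrary for now, and choose $q_0\in\cP_D$ with $\|f-q_0\|_{C^k}=E_{D,k}(f)$. Write
$f+\sigma Z=q+p+g$, where
\[
p=\sigma\sum_{|\alpha|\le K}\xi_\alpha\frac{x^\alpha}{\alpha!},\qquad
q=q_0+\sigma\sum_{K<|\alpha|\le D}\xi_\alpha\frac{x^\alpha}{\alpha!}.
\]
The remainder satisfies
\[
\|g\|_{C^K}\le E_{D,k}(f)+\sigma\sum_{|\beta|>D-K}\frac{\rho^{|\beta|}}{\beta!}
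\le E_{D,k}(f)+\sigma2^{K-D}\exp(2d\rho)=:\delta .
\]
Fix all $\xi_\alpha$ with $|\alpha|>K$. Then $q$ and $g$ are fixed, while $p/\sigma$ is uniformly
distributed on $[-1,1]^m$. Take $Q$ from Proposition~\ref{prop:transfer}. If $Q$ has no zero
within distance $2\Lambda\delta$ of $p$, that proposition applies to $g+g'$ whenever
$\|g'\|_{C^k}\le\delta$. In this case $\fn_k(f+\sigma Z)\le(\fd D)^{c\fd}$. By
Lemma~\ref{lem:tube}, applied to $Q(\sigma\,\cdot)$, the remaining case has conditional
probability at most
\[
\bigl(100m(2D)^{\fd^c}\bigr)^m\,\frac{2\Lambda\delta}{\sigma}.
\]
Recall that $m,K\le\fd^c$ and $\Lambda\le(cK)^K$. After increasing $c$, the last display is at
most $(2D)^{\fd^c}(\sigma^{-1}E_{D,k}(f)+2^{-D})$. None of the constants depends on $k$. We now
fix $c$, large enough that also $\fd^c\ge K$, and take $k=\fd^c$. Fubini's theorem gives
\eqref{eq:tail}.

Next let $f\in C^\infty(\Omega)$ and write $X=\fn_k(f+\sigma Z)$. Jackson's theorem for
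simultaneous approximation \cite{BBL} gives $E_{D,k}(f)=O(D^{-j})$ for every $j$. So the right
side of \eqref{eq:tail} is $O(\sigma^{-1}D^{-j})$ for every $j$, uniformly in $\sigma$. In
particular, $X$ is almost surely finite. For every $D_0\in\N$ we then have
\begin{equation}\label{eq:moment}
\E[X^r]\le(\fd D_0)^{c\fd r}+\sum_{D\ge D_0}(2\fd D)^{c\fd r}\,\P\bigl(X>(\fd D)^{c\fd}\bigr).
\end{equation}
Taking $D_0=\lceil\sigma^{-\eta/(c\fd r)}\rceil$ and $j$ large proves \ref{it:smooth}.

The set in \ref{it:open} is open by upper semicontinuity. It is dense by \ref{it:smooth}, because
$C^\infty(\Omega)$ is dense in $C^k(\Omega)$ and $\|Z\|_{C^k}$ is bounded.

Finally let $f$ be analytic. Its Chebyshev expansion converges geometrically on a complex
neighborhood of $\Omega$. Cauchy's estimates give $E_{D,k}(f)\le(C_1k)^k\exp(-D/C_1)$ with $C_1$
independent of $D$ and $k$. After increasing $C_1$, the logarithm of the $D$-th summand in
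\eqref{eq:moment}, for $r=1$, is at most
\[
c\fd\ln(2\fd D)+\ln(1/\sigma)+k\ln(C_1kD)-D/C_1 .
\]
Put $w=k+\ln(1/\sigma)\ge\fd$. For $D\ge w$ the first three terms sum to at most
$C_2w\ln D\le C_2w\sqrt D$, with $C_2$ depending only on $c$ and $C_1$. If
$D\ge D_0=\lceil C_3w^2\rceil$ with $C_3=1+(2C_1C_2)^2$, this is at most $D/(2C_1)$. Hence
$\E[X]\le(\fd D_0)^{c\fd}+2C_1$. Since $w\le(\fd+\ln(1/\sigma))^c$, this proves
\ref{it:analytic}.
\end{proof}

By Lemma~\ref{lem:tangent}(iii) and the upper semicontinuity of $\fn_k$,
Proposition~\ref{prop:random} implies Theorem~\ref{thm:finite}.

\subsection{A lower bound}

\begin{proposition}\label{prop:lower}
Let $\Omega=[0,1]$. There is an absolute constant $C$ such that for all $j,M\in\N$ with $j\le M$
there is a polynomial $q$ of degree at most $CM^2$ with the following property. For the
architecture $(1,5j,1)$ and every $f\in C(\Omega)$ with $\|f-q\|\le1/(CM)$, the local minimum
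points of $\cR_f$ have at least $\binom Mj$ realization functions.
\end{proposition}

\begin{proof}
Let $\psi\colon\R\to\R$ interpolate the values $0,-1,2,-1,0$ linearly at $\frac16,\dots,\frac56$
and vanish outside $[\frac16,\frac56]$. It has five kinks and is orthogonal to all affine
functions. Put $\psi_i(x)=\psi(Mx-i+1)$ and $g=\sum_{i=1}^M\psi_i$. For
$J\subseteq\{1,\dots,M\}$ with $\#J=j$ put $g_J=\sum_{i\in J}\psi_i$.

Let $\mathcal K_J$ consist of all functions $N=y+\sum_{l=1}^{5j}v_l(x-t_l)_+$ for which $t_l$ lies
within distance $1/(18M)$ of the $l$-th kink of $g_J$. Such an $N$ is affine on the support of
each $\psi_i$ with $i\notin J$. Hence
\begin{equation}\label{eq:pyth}
\|N-g\|^2=\|N-g_J\|^2+\|g_J-g\|^2 .
\end{equation}
If some $t_l$ is at distance exactly $1/(18M)$ from its kink, then $N$ is affine on the interval
of that radius around the kink. By scaling, $\|N-g_J\|^2\ge\kappa/M$ in this case, with an
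absolute constant $\kappa\in(0,1]$. Decreasing $\kappa$, we also have
$\|g_J-g_{J'}\|^2\ge4\kappa/M$ for $J\ne J'$.

Suppose that $\eps=\|f-g\|<\kappa/(12M)$. The distance to $f$ attains its minimum on
$\mathcal K_J$ at some $N_J$, since the optimal linear coefficients depend continuously on $(t_l)$
in a compact box. Comparison with $g_J$ gives $\|N_J-g\|\le\|g_J-g\|+2\eps$. From \eqref{eq:pyth}
and $\|g_J-g\|\le2$ we obtain $\|N_J-g_J\|^2\le12\eps<\kappa/M$. Therefore the $N_J$ are distinct,
and their kinks lie in the interiors of the allowed intervals. All parameter vectors near the one
given by the above representation of $N_J$ realize functions in $\mathcal K_J$. That vector is
thus a local minimum point.

The function $g$ is $18M$-Lipschitz. Jackson's theorem yields a polynomial $q$ of degree $O(M^2)$
with $\|g-q\|<\kappa/(24M)$, which completes the proof.
\end{proof}

Here $\fd=15j+1$. For $M\ge\max\{2,j^2\}$ and $D=\lceil CM^2\rceil$ we have
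$\binom Mj\ge M^{j/2}>(\fd D)^{\fd/C'}$ with an absolute constant $C'$. For small $\sigma$ this
lower bound holds for every value of $q+\sigma Z$, whereas the right side of \eqref{eq:tail} for
$f=q$ tends to zero as $M\to\infty$. So the threshold in \eqref{eq:tail} cannot be replaced by
$(\fd D)^{\fd/C'}$.

\subsection{A consequence for gradient flows}

By Proposition~\ref{prop:random}, the next statement applies almost surely to $f+\sigma Z$ for
every smooth $f$. For bounded trajectories it is the counterpart of \cite[Theorem~1.2(iii)]{IJKR}.

\begin{corollary}
Let $f\in C(\Omega)$ and assume that $\cV(f)$ is finite. Then there is $\eps>0$ such that every
bounded solution of $\Theta_t=\Theta_0-\int_0^t\cG_f(\Theta_s)\dd s$, $t\ge0$, has the following
properties. The functions $\cN^{\Theta_t}$ converge uniformly to an element of $\cV(f)$. If
$\cR_f(\Theta_0)\le\eps+\inf\cR_f$, then $\cR_f(\Theta_t)\to\inf\cR_f$.
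\end{corollary}

\begin{proof}
The curve $\Theta$ is Lipschitz continuous. For each of the finitely many coefficients $h$ of the
$z_i^\pi$, the derivative of $h\circ\Theta$ vanishes almost everywhere on $\{h\circ\Theta=0\}$.
Hence $\Theta_t'\in T_{\Theta_t}$ for almost every $t$. Lemma~\ref{lem:tangent}(ii) gives
$(\cR_f\circ\Theta)'=-\cG_f(\Theta)\cdot\cG_f(\Theta)$ almost everywhere. So the risk is
nonincreasing and $t\mapsto\cG_f(\Theta_t)$ is square integrable.

If $t_j\to\infty$ and $\Theta_{t_j}\to\theta$, there are thus $s_j\in[t_j,t_j+1]$ with
$\Theta_{s_j}\to\theta$ and $\cG_f(\Theta_{s_j})\to0$. Lemma~\ref{lem:tangent}(i) yields
$\theta\in\cS(f)$. The set of all such $\theta$ is connected, so its image in the finite set
$\cV(f)$ is a single function. This proves convergence. It remains to choose $\eps$ smaller than
every positive number among $\|v-f\|^2-\inf\cR_f$, $v\in\cV(f)$.
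\end{proof}

\section{On infinitely many realization functions for piecewise polynomial target functions}
\label{sec:infinite}

In this section $L=2$. An affine change of the input transforms the parameters by a linear
isomorphism and multiplies all risks by the same positive constant. We may therefore assume that
$\Omega=[0,1]^d$. Lemma~\ref{lem:embed} reduces Theorem~\ref{thm:infinite} to the two smallest
architectures, which we treat in Propositions~\ref{prop:two} and~\ref{prop:corner}. As before,
$\|\cdot\|$ is the $L^2$-norm.

\subsection{Adding inputs and neurons}

\begin{lemma}\label{lem:embed}
Let $\theta$ be a local minimum point for the architecture $(d_0,\fh_0,1)$ and the target $f$. Let
$d\ge d_0$ and $\fh\ge\fh_0$, and regard $f$ and $\cN^\theta$ as functions of the first $d_0$
coordinates on $[0,1]^d$. Then $\cN^\theta$ is the realization function of a local minimum point
for $(d,\fh,1)$, with the same risk. The infimum of the risk does not increase.
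\end{lemma}

\begin{proof}
Set all new weights to $0$ and all new biases to $-1$. This embedding preserves realization
functions and risks. Near the image of $\theta$ the new neurons stay inactive. For such nearby
parameters and fixed $x_{d_0+1},\dots,x_d$, the additional inputs only shift the biases slightly.
The risk on each such slice is therefore at least $\cR_f(\theta)$. Integrating over the slices
proves the claim.
\end{proof}

\subsection{Two neurons and a piecewise affine target function}

\begin{proposition}\label{prop:two}
For every $\delta>0$ there is a continuous piecewise affine $f\colon[0,1]\to\R$ such that, for the
architecture $(1,2,1)$, the local minimum points with risk larger than $\delta+\inf\cR_f$ have
uncountably many realization functions.
\end{proposition}

\begin{proof}
\emph{The target.} Let $\ell(x)=6-18x$ and choose $M$ with $3000M^2>\delta+8$. Let $f$ be continuous
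and piecewise affine, with $f=\ell$ on $[\frac3{10},\frac25]$, with $f=0$ on $[\frac12,1]$, and with
\begin{gather*}
\int_0^{3/10}(f-\ell)\dd x=\frac14,\qquad\int_0^{3/10}x(f-\ell)\dd x=0,\qquad
\int_0^1(\tfrac1{10}-x)_+f\dd x=M,\\
\int_{2/5}^{1/2}(f-\ell)\dd x=\int_{2/5}^{1/2}x(f-\ell)\dd x=0 .
\end{gather*}
The functions $1,x,(\frac1{10}-x)_+$ are linearly independent on $(0,\frac3{10})$, and so are $1,x$
on $(\frac25,\frac12)$. The five conditions can therefore be met by adding continuous piecewise
affine functions supported in these intervals. For $s\in(\frac3{10},\frac25)$ we obtain
\begin{equation}\label{eq:moments}
\begin{gathered}
\int_0^1f\dd x=1,\qquad\int_0^1xf\dd x=0,\\
\int_s^1f\dd x=\tfrac34(1-2s)(1-6s),\qquad\int_s^1(x-s)f\dd x=-\tfrac34s(1-2s)^2 .
\end{gathered}
\end{equation}

\emph{A curve of critical points.} For $s\in(\frac3{10},\frac25)$ and $t\in(\frac12,1)$ put
\[
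N(x)=y+u(s-x)_++v(t-x)_+,\qquad J(y,u,v,t,s)=\|N-f\|^2 .
\]
The function $J$ is a polynomial on this domain. Define $\zeta(s)=(y,u,v,t)$ by
\[
\kappa=3s-\tfrac12,\qquad y=0,\qquad u=\frac2{s^2(1-\kappa)},\qquad v=-\kappa^3u,\qquad
t=\frac s\kappa\in(\tfrac47,\tfrac34).
\]
For these values,
\begin{gather*}
\int_0^1N\dd x=\frac{us^2+vt^2}2=1,\qquad\int_0^1xN\dd x=\frac{us^3+vt^3}6=0,\\
\int_s^1N\dd x=\frac{v(t-s)^2}2=-\kappa(1-\kappa),\qquad
\int_s^1(x-s)N\dd x=\frac{v(t-s)^3}6=-\frac{s(1-\kappa)^2}3 .
\end{gather*}
Since $1-\kappa=\frac32(1-2s)$, these numbers agree with \eqref{eq:moments}. Moreover, the residual
$r=N-f$ vanishes on $[t,1]$. It is therefore orthogonal to the affine functions on each of $[0,s]$,
$[0,t]$, and $[0,1]$. Hence all five partial derivatives of $J$ vanish at $(\zeta(s),s)$, and $J$ is
constant along this curve. As $r$ is orthogonal to $N$, the constant is $\|f\|^2-\|N\|^2$. For
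$s=\frac13$ the function $N$ takes the values $9,-\frac32,0$ at $0,\frac13,\frac23$. This gives
$\|N\|^2=8$.

\emph{Local minimality.} At $(\zeta(s),s)$, the Hessian of $J$ with respect to $(y,u,v,t)$ is the
quadratic form
\[
2\bigl\|\dot y+\dot u(s-x)_++\dot v(t-x)_++v\dot t\,\mathbf 1_{[0,t]}\bigr\|^2
+4\dot v\dot t\int_0^tr\dd x+2v\,r(t)\,\dot t^{\,2}.
\]
The last two terms vanish. The first is positive definite, because $v\ne0$ and the four functions
involved are linearly independent. Fix $s_0$. There are then a ball $U$ around $\zeta(s_0)$ and an
open interval $I\ni s_0$ such that, for all $s\in I$, the function $J(\cdot,s)$ is convex on $U$
and $\zeta(s)\in U$. Consequently,
\[
J(w,s)\ge J(\zeta(s),s)=J(\zeta(s_0),s_0)\qquad\text{for all }(w,s)\in U\times I .
\]
Represent $N$ by the parameter vector with inner weights $-1$. By positive homogeneity of the ReLU,
every nearby parameter vector realizes a function of the same form with nearby $(y,u,v,t,s)$. So we
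have a local minimum point of $\cR_f$ for every $s_0$. The realization functions are distinct,
since $s_0$ is their first kink.

\emph{The risk gap.} We have $\|(\frac1{10}-x)_+\|^2=\frac1{3000}$. The best multiple of this single
neuron has risk $\|f\|^2-3000M^2<\|f\|^2-8-\delta$.
\end{proof}

\subsection{One neuron and a polynomial target function}

\begin{proposition}\label{prop:corner}
There is a polynomial $f$ on $[0,1]^2$ such that, for the architecture $(2,1,1)$, the local minimum
points have uncountably many realization functions.
\end{proposition}

\begin{proof}
For $s,t\in(0,1]$ let $\phi_{s,t}(x)=(1-x_1/s-x_2/t)_+$. Then
\[
\int_\Omega(x_1x_2)^j\phi_{s,t}\dd x=\frac{(j!)^2}{(2j+3)!}(st)^{j+1},\qquad
\|\phi_{s,t}\|^2=\frac{st}{12}.
\]
Choose a nonzero $f$ in the span of $1$, $x_1x_2$, $(x_1x_2)^2$ which is orthogonal to $1$ and to
$\phi_{1,1}$. Then $\int_\Omega f\phi_{s,t}\dd x=P(st)$ for a nonzero polynomial $P$ with
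$P(0)=P(1)=0$. Linear least squares gives
\[
\min_{y,u\in\R}\|y+u\phi_{s,t}-f\|^2=\|f\|^2-\Gamma(st),\qquad
\Gamma(w)=\frac{P(w)^2}{w/12-w^2/36}.
\]
The function $\Gamma$ tends to $0$ at both ends of $(0,1)$, so it attains a positive maximum at
some $w_0\in(0,1)$. Take any $(s,t)\in(0,1)^2$ with $st=w_0$ and the optimal $y,u$. Then $u\ne0$.
All nearby parameter vectors realize functions $y'+u'\phi_{s',t'}$ with $s',t'\in(0,1)$. We
therefore have a local minimum point, and different pairs $(s,t)$ give different realization
functions.
\end{proof}

Propositions~\ref{prop:two} and~\ref{prop:corner} and Lemma~\ref{lem:embed} prove
Theorem~\ref{thm:infinite}.

\end{document}
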